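# A short proof of the maxiset theorems for a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a function $f$ in $\mathbb L^p$ norm, $1<p<\infty$, in a Gaussian white noise model with a known variance function $g$. Chesneau (2004) determined the maxisets of two hard thresholding estimators. One uses a wavelet basis with level dependent thresholds, and the other uses a warped wavelet basis under a Muckenhoupt condition. We prove both theorems by one short argument, which needs no unconditional basis, no square function and no general maxiset theorem. Its only input from harmonic analysis is the classical Hardy–Littlewood maximal inequality. For the warped estimator, it also finds the critical value of the threshold constant.

**Keywords:** maxisets, hard thresholding, weak Besov spaces, Muckenhoupt weights, warped wavelets.

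**AMS:** 42B25, 42C40, 62G05, 62G20.

## 1 Introduction

Suppose that we observe the process

$$dY_t=f(t)\,dt+\frac1{\sqrt n}\,g(t)\,dB_t,\qquad t\in[0,1],\tag{1}$$

where $B$ is a Brownian motion, $g\in\mathbb L^2([0,1])$ is known and $f$ is unknown. This is the continuous counterpart of regression with a non uniform design or variance (Brown and Low (1996)). The *maxiset* of an estimator is the set of all $f$ that it recovers at a prescribed rate. The main results of Chesneau (2004), his Theorems 4.1 and 6.1, identify the maxisets of two hard thresholding estimators in (1). Each is the intersection of a Besov space and a weak Besov space.

His proofs check the hypotheses of the general theorem of Cohen, DeVore, Kerkyacharian and Picard (2001) and Kerkyacharian and Picard (2000). That theorem asks for an unconditional basis with the $p$-Temlyakov property. For warped bases, unconditionality is the weighted Littlewood–Paley theorem of García-Cuerva and Martell (2001), which rests on weighted estimates for singular integrals. The Temlyakov property comes from Kerkyacharian and Picard (2004, 2006), and from Johnstone, Kerkyacharian, Picard and Raimondo (2004) in the level dependent case. We know of no proof of these maxiset theorems that avoids unconditionality.

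Our aim is to replace all of these results, including the general theorem, by two inequalities with proofs of a few lines (Lemmas 3.1 and 3.2). The second shows, sample by sample, that a small risk forces the weak Besov condition. The first shows that under this condition the estimator stays close to a partial sum of $f$. The triangle inequality then gives the Besov condition in both directions, so we need not even know that the partial sum operators are uniformly bounded. All values of $p$ are treated together.

Several ingredients are borrowed.

- Lemma 3.1 is the "smallest interval" argument of nonlinear approximation; see Temlyakov (1998) and Cohen, DeVore and Hochmuth (2000).
- For unconditional bases, inequalities like Lemma 3.2 are known forms of the Temlyakov property; see Kerkyacharian and Picard (2006), Hernández and Vera (2011) and de Natividade (2011). Our direct proof adapts Lerner's (2008) proof of the theorem of Muckenhoupt (1972), with Lemma 3.1 in place of one of Lerner's two maximal functions.
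- That such estimates can replace unconditionality is familiar in greedy approximation; see Albiac, Ansorena, Berasategui, Berná and Lassalle (2021).
- Bounds of the type (12) are standard (Delyon and Juditsky (1996)). Subsection 3.3.1 is related to the treatment of "elitist" rules by Autin, Picard and Rivoirard (2006).

Section 2 gives the definitions and Section 3 contains the argument. Sections 4 to 6 deduce Chesneau's two theorems, under their original numbers. His statements contain misprints, which we correct in Remarks 2.1 and 6.1. Section 7 shows that our threshold constant cannot be lowered, and that the one correction made to a hypothesis is necessary.

## 2 Bases, weights and hard thresholding procedures

**Notations:** We fix $1<p<\infty$ and $0<\alpha<1$, and put $c(n)=\sqrt{\ln(n)/n}$ for $n\ge2$. Constants $C$ may depend on all fixed data, including the estimated function. They never depend on $n$, on an index or set of indices, or on the level $u$. For a weight $w$ on $[0,1]$, we write $w(I)=\int_Iw$ and $\|F\|^p=\int_0^1|F|^pw$, and $\mathbb L^p_w$ is the associated space. The unweighted norm is $\|\cdot\|_p$.

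### 2.1 Wavelet bases and Muckenhoupt weights

Let $\xi=\{\psi_\lambda;\ \lambda=(j,k)\in\Lambda\}$, $j\ge-1$, be a compactly supported wavelet basis adapted to $[0,1]$ (Cohen, Daubechies and Vial (1993)). Each level $j$ is finite, and level $-1$ holds the scaling functions. We use only that $\xi$ is orthonormal and that there are intervals $I_\lambda\subset[0,1]$ with

$$|\psi_\lambda|\le C2^{j/2}\mathbf 1_{I_\lambda},\qquad |I_\lambda|\le C2^{-j},\qquad \sum_k\mathbf 1_{I_{j,k}}\le C.\tag{2}$$

**Definition 2.1 (Muckenhoupt weights).** *Let $0<w<\infty$ a.e. and $v=w^{-1/(p-1)}$. Then $w\in\mathcal A_p([0,1])$ if, for all intervals $I\subset[0,1]$,*

$$w(I)\,v(I)^{p-1}\le C|I|^p.\tag{3}$$

In that case $w$ and $v$ are integrable, and $\mathbb L^p_w\subset\mathbb L^1$ by Hölder's inequality.

We use the maximal inequality of Hardy and Littlewood (1930) in the following form. For any integrable $v>0$ and any measurable $\phi$,

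$$\int_0^1\Big(\sup_{I\ni y}\frac1{v(I)}\int_I|\phi|\,v\Big)^pv(y)\,dy\le C_p\int_0^1|\phi|^pv,\tag{4}$$

where $I$ runs over the subintervals of $[0,1]$. No Muckenhoupt condition is involved here. The substitution $z=\int_0^yv$ maps intervals to intervals and reduces (4) to the usual case $v\equiv1$.

### 2.2 Function spaces and estimators

Let $\mathcal E=\{e_\lambda\}$ be a system in $\mathbb L^p_w$ with biorthogonal coefficient functionals $\theta_\lambda(\cdot)$. Put

$$P_JF=\sum_{\lambda:\,j\le J}\theta_\lambda(F)e_\lambda,\qquad \omega(S)=\sum_{\lambda\in S}\|e_\lambda\|^p.$$

**Definition 2.2 (Besov and weak Besov spaces).** *For $F\in\mathbb L^p_w$,*

$$F\in B^\gamma_{p,\infty}(\mathcal E)\iff\sup_{J\ge0}2^{J\gamma}\|F-P_JF\|<\infty,$$

$$F\in l_{(q,p,\infty)}(\mathcal E)\iff\sup_{u>0}u^q\,\omega\{\lambda:|\theta_\lambda(F)|>u\}<\infty.$$

Given $r,\kappa>0$, define the integer $j_1(n)$ by $2^{j_1(n)}\le c(n)^{-r}<2^{j_1(n)+1}$. Put $\Lambda_n=\{\lambda:j\le j_1(n)\}$ and $\tau_n=\kappa c(n)$. The hard thresholding estimator built from estimates $\hat\theta_\lambda$ is

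$$\hat F_n=\sum_{\lambda\in\Lambda_n}\hat\theta_\lambda\mathbf 1_{\{|\hat\theta_\lambda|\ge\tau_n\}}e_\lambda.\tag{5}$$

**Remark 2.1.** This is the usual normalization of $B^\gamma_{p,\infty}$. Formula (10) of Chesneau (2004) has $c(n)^{-\gamma p}$ where $c(n)^{-r\gamma p}\asymp2^{j_1(n)\gamma p}$ is needed. Otherwise, for $g\equiv1$ and $p=r=2$, the function $\sum_j2^{-j\alpha/4}\psi_{j,0}$ would lie in the announced maxiset, although its risk is at least of order $c(n)^{\alpha}$.

## 3 Maxiset of hard thresholding in a weighted space

In this section $w\in\mathcal A_p([0,1])$, $\nu\ge0$, and $(m_j)$ is a positive sequence with

$$m_i\le Cm_j\quad(i\le j),\qquad m_j\le C2^{\nu j}.\tag{6}$$

We take $e_\lambda=m_j\psi_\lambda$, $\ \theta_\lambda(F)=m_j^{-1}\int_0^1F\psi_\lambda$ and $r=(\frac12+\nu)^{-1}$.

### 3.1 Two geometrical properties

For $S\subset\Lambda$, put

$$h_j=2^{j/2}m_j,\qquad H_S=\sum_{\lambda\in S}h_j\mathbf 1_{I_\lambda},\qquad \mu(S)=\sum_{\lambda\in S}h_j^p\,w(I_\lambda).$$

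**Lemma 3.1.** *For every finite set $S$, we have $\|H_S\|^p\le C\mu(S)$.*

*Proof.* Let $H_S(y)\neq0$, and let $J$ be the largest level of a $\lambda\in S$ with $y\in I_\lambda$. By (2) and (6), $H_S(y)\le C\sum_{j\le J}h_j\le Ch_J$. Hence $H_S^p\le C\sum_{\lambda\in S}h_j^p\mathbf 1_{I_\lambda}$. Integrate against $w$. $\square$

**Lemma 3.2.** *There is a constant $C$ such that, for all $F\in\mathbb L^p_w$ and $u>0$,*

$$u^p\mu\{\lambda:|\theta_\lambda(F)|\ge u\}\le C\|F\|^p.$$

*Proof.* Let $\Phi(y)=\sup_{I\ni y}v(I)^{-1}\int_I|F|$. Since $v^{1-p}=w$, inequality (4) with $\phi=F/v$ gives $\int\Phi^pv\le C\|F\|^p$.

Suppose that $|\theta_\lambda(F)|\ge u$ and write $I=I_\lambda$. By (2),

$$u\,h_j|I|\le C\int_I|F|\le C\,v(I)\inf_I\Phi.$$

Raise this to the power $p-1$ and use (3):

$$(uh_j)^{p-1}w(I)\le C|I|\inf_I\Phi^{p-1}\le C\int_I\Phi^{p-1}.$$

Multiply by $h_j$ and sum over any finite set $S$ of such indices. As $w^{1/p}v^{1-1/p}=1$, Hölder's inequality and Lemma 3.1 give

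$$u^{p-1}\mu(S)\le C\int H_S\,\Phi^{p-1}\le C\|H_S\|\Big(\int\Phi^pv\Big)^{1-1/p}\le C\mu(S)^{1/p}\|F\|^{p-1}.$$

Thus $u^p\mu(S)\le C\|F\|^p$, and we take the supremum over $S$. $\square$

Lemma 3.2 with $F=e_\lambda$ and $u=1$ gives $\mu\le C\omega$, and (2) gives $\omega\le C\mu$. Therefore $F\in l_{((1-\alpha)p,p,\infty)}(\mathcal E)$ if and only if

$$\mu\{\lambda:|\theta_\lambda(F)|>u\}\le Cu^{-(1-\alpha)p}\qquad\text{for all }u>0.\tag{7}$$

By (2) and (6), we also have

$$\mu(\Lambda_n)\le C\sum_{j\le j_1(n)}2^{jp/r}\le C\tau_n^{-p}.\tag{8}$$

### 3.2 The key theorem

**Theorem 3.1.** *Let $F\in\mathbb L^p_w$, $\theta_\lambda=\theta_\lambda(F)$ and $\sigma>0$. Suppose that each $\epsilon_\lambda=\hat\theta_\lambda-\theta_\lambda$, $\lambda\in\Lambda_n$, is centered Gaussian with variance at most $\sigma^2/n$. No independence is assumed. If $\kappa>\sigma\sqrt{\alpha p}$, then the estimator (5) satisfies*

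$$\mathbb E\|\hat F_n-F\|^p\le Cc(n)^{\alpha p}\qquad\text{for all }n\ge2\tag{9}$$

*if and only if $F\in B^{\alpha/r}_{p,\infty}(\mathcal E)\cap l_{((1-\alpha)p,p,\infty)}(\mathcal E)$.*

### 3.3 Proof of Theorem 3.1

#### 3.3.1 The risk bound (9) implies the weak condition (7)

Let $0<u\le\tau_2/4$, and let $n$ be the largest integer with $\tau_n\ge4u$. Since $\tau_{n+1}\ge\tau_n/2$, we have $\tau_n<8u$.

Every coefficient of $\hat F_n$ is either zero or at least $4u$ in modulus. So, whatever the sample, $u<|\theta_\lambda|\le2u$ implies $|\theta_\lambda(\hat F_n-F)|\ge u$. Apply Lemma 3.2 to $\hat F_n-F$ and take expectations:

$$u^p\mu\{\lambda:u<|\theta_\lambda|\le2u\}\le C\,\mathbb E\|\hat F_n-F\|^p\le Cu^{\alpha p}.$$

For $u>\tau_2/4$, the left side is at most $C\|F\|^p\le Cu^{\alpha p}$, by Lemma 3.2 applied to $F$. Dividing by $u^p$ and summing over $u,2u,4u,\dots$ gives (7).

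#### 3.3.2 Distance to the partial sum under (7)

We show that (7) implies

$$R_n:=\big(\mathbb E\|\hat F_n-P_{j_1(n)}F\|^p\big)^{1/p}\le Cc(n)^\alpha.\tag{10}$$

Let $D_\lambda=|\theta_\lambda(\hat F_n)-\theta_\lambda|$ and $S(u)=\{\lambda\in\Lambda_n:D_\lambda>u\}$. Pointwise,

$$|\hat F_n-P_{j_1(n)}F|\le C\sum_{\lambda\in\Lambda_n}D_\lambda h_j\mathbf 1_{I_\lambda}=C\int_0^\infty H_{S(u)}\,du.$$

Minkowski's inequality in $\mathbb L^p(\mathbb P\otimes w\,dy)$ and Lemma 3.1 yield

$$R_n\le C\int_0^\infty\big(\mathbb E\,\mu(S(u))\big)^{1/p}du.\tag{11}$$

Put $\tau=\tau_n$, $\ \delta=\sigma\sqrt{\alpha p}/\kappa<1$ and $K=2/\min(\delta,1-\delta)$. For $\lambda\in\Lambda_n$,

$$D_\lambda\le\begin{cases}K\min(|\theta_\lambda|,\tau)&\text{if }|\epsilon_\lambda|\le\delta\tau,\\ K|\epsilon_\lambda|&\text{if }|\epsilon_\lambda|>\delta\tau.\end{cases}\tag{12}$$

Indeed, a coefficient that is kept has $D_\lambda=|\epsilon_\lambda|$ and $|\theta_\lambda|\ge\tau-|\epsilon_\lambda|$. One that is discarded has $D_\lambda=|\theta_\lambda|\le\tau+|\epsilon_\lambda|$.

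So if $\lambda\in S(Ku)$, then either $u<\min(|\theta_\lambda|,\tau)$ or $|\epsilon_\lambda|>\max(u,\delta\tau)$. Since $\mathbb P(|\epsilon_\lambda|>x)\le2e^{-nx^2/(2\sigma^2)}$, inequality (11) gives

$$R_n\le C\int_0^\tau\mu\{|\theta_\lambda|>u\}^{1/p}du+C\mu(\Lambda_n)^{1/p}\int_0^\infty\exp\Big(-\frac{n\max(u,\delta\tau)^2}{2p\sigma^2}\Big)du.$$

By (7), the first term is at most $C\int_0^\tau u^{\alpha-1}du\le C\tau^\alpha$. Since $n\delta^2\tau^2=\alpha p\sigma^2\ln n$, the last integral is at most

$$\Big(\delta\tau+\frac{p\sigma^2}{n\delta\tau}\Big)n^{-\alpha/2}\le C\tau\,n^{-\alpha/2}.$$

By (8), the second term is therefore at most $Cn^{-\alpha/2}$. This proves (10).

#### 3.3.3 Conclusion

Each side of the claimed equivalence implies (7), so we may assume (7), and hence (10). By the triangle inequality, (9) then holds if and only if

$$\|F-P_{j_1(n)}F\|\le Cc(n)^\alpha\qquad\text{for all }n\ge2.$$

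Now $c(n)^\alpha\asymp2^{-j_1(n)\alpha/r}$. Moreover $j_1(n)$ takes every large integer value, because $c(n)\to0$ and $c(n+1)/c(n)\to1$. So the last display says exactly that $F\in B^{\alpha/r}_{p,\infty}(\mathcal E)$. $\square$

## 4 First application: the heteroscedastic framework

### 4.1 Level dependent thresholds

Let $g\in\mathbb L^2([0,1])$ be nonzero, and let the integer $L$ be the length of the support of the mother wavelet. For $2^j\ge L$, call the intervals $[k2^{-j},(k+L)2^{-j}]$, $0\le k\le2^j-L$, the *windows* of level $j$. Put

$$d_j^2=2^j\max\Big\{\int_Wg^2:\ W\text{ a window of level }j\Big\}.$$

At the finitely many coarser levels, give $d_j$ any positive values.

Let $\nu_0$ satisfy $d_j\le C2^{\nu_0j}$. (Chesneau takes the least such exponent, but any will do.) Let $(m_j)$ be either $(d_j)$ or $(2^{\nu_0j})$, and put $\xi_m=\{m_j\psi_\lambda\}$. With $r=(\frac12+\nu_0)^{-1}$, define

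$$\hat\beta_\lambda=\int_0^1\psi_\lambda\,dY,\qquad \hat f^m=\sum_{\lambda\in\Lambda_n}\hat\beta_\lambda\mathbf 1_{\{|\hat\beta_\lambda|\ge\kappa m_jc(n)\}}\psi_\lambda.$$

**Theorem 4.1.** *For $\kappa$ large enough and every $f\in\mathbb L^p([0,1])$,*

$$\mathbb E\|\hat f^m-f\|_p^p\le C\Big(\frac{\ln n}n\Big)^{\alpha p/2}\iff f\in B^{(\frac12+\nu_0)\alpha}_{p,\infty}(\xi_m)\cap l_{((1-\alpha)p,p,\infty)}(\xi_m).$$

### 4.2 Proof of Theorem 4.1

A window of level $j$ is the union of two windows of level $j+1$. Hence $0<d_j\le d_{j+1}$ whenever $2^j\ge L$. It follows that $\nu_0\ge0$ and that both choices of $(m_j)$ satisfy (6).

Apart from the coarse levels, each $I_\lambda$ is covered by a bounded number of windows of level $j$. So (2) gives $\int g^2\psi_\lambda^2\le Cd_j^2\le Cm_j^2$ for all $\lambda$, and

$$\sigma^2=\sup_\lambda m_j^{-2}\int_0^1 g^2\psi_\lambda^2<\infty.$$

The variable $\hat\theta_\lambda=\hat\beta_\lambda/m_j$ is Gaussian, with mean $\theta_\lambda(f)$ and variance at most $\sigma^2/n$. Theorem 3.1 with $w\equiv1$ gives the result for every $\kappa>\sigma\sqrt{\alpha p}$. $\square$

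**Remark 4.1.** Chesneau allows $m_j=d_j$ only after a reverse Hölder inequality has been checked for $(d_j)$. No such check is needed.

## 5 Warped bases

Suppose that $g$ and $1/g$ belong to $\mathbb L^2([0,1])$. Put

$$C_1=\int_0^1g^{-2},\qquad g_1=\sqrt{C_1}\,g,\qquad G_1(x)=\int_0^xg_1^{-2},\qquad w=g_1^2\circ G_1^{-1}.$$

Then $G_1$ is an absolutely continuous increasing bijection of $[0,1]$. For Borel $z\ge0$, the substitution $y=G_1(x)$ gives

$$\int_0^1z(G_1)\,g_1^{-2}=\int_0^1z,\qquad \int_0^1z(G_1)=\int_0^1z\,w.\tag{13}$$

The warped basis is $\xi^{G_1}=\{\psi_\lambda\circ G_1\}$, considered in $\mathbb L^p([0,1])$. When $w\in\mathcal A_p([0,1])$, every $f\in\mathbb L^p([0,1])$ has coefficients

$$\beta_\lambda=\int_0^1(f\circ G_1^{-1})\,\psi_\lambda=\int_0^1f\,\psi_\lambda(G_1)\,g_1^{-2}.$$

By (13), the map $f\mapsto F=f\circ G_1^{-1}$ is an isometry from $\mathbb L^p([0,1])$ onto $\mathbb L^p_w$. It sends $\xi^{G_1}$ to $\xi$ and preserves coefficients. It therefore identifies the corresponding spaces of Definition 2.2.

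## 6 Second application: the warped estimator

### 6.1 Estimator and maxiset

With $r=2$, define

$$\hat\beta^*_\lambda=\int_0^1\psi_\lambda(G_1)\,g_1^{-2}\,dY,\qquad \hat f^*=\sum_{\lambda\in\Lambda_n}\hat\beta^*_\lambda\mathbf 1_{\{|\hat\beta^*_\lambda|\ge\kappa c(n)\}}\,\psi_\lambda\circ G_1.$$

**Theorem 6.1.** *Suppose that $g,1/g\in\mathbb L^2([0,1])$ and $g_1^2\circ G_1^{-1}\in\mathcal A_p([0,1])$. Let $\kappa>\sqrt{\alpha p/C_1}$. Then, for every $f\in\mathbb L^p([0,1])$,*

$$\mathbb E\|\hat f^*-f\|_p^p\le C\Big(\frac{\ln n}n\Big)^{\alpha p/2}\iff f\in B^{\alpha/2}_{p,\infty}(\xi^{G_1})\cap l_{((1-\alpha)p,p,\infty)}(\xi^{G_1}).$$

This includes Chesneau's range $\kappa\ge2\sqrt{2p/C_1}$.

**Remark 6.1.** The statement in Chesneau (2004) prints the weight as $g\circ G_1^{-1}$. His proof (Subsection 6.3.1) and his example both use $g_1^2\circ G_1^{-1}$, as we do. Without the square the theorem is false; see Subsection 7.2. We have also restored the factor $g^{-2}$ in $C_1$, which is needed for $G_1(1)=1$, and the factor $g_1^{-2}$ in $\beta_\lambda$.

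### 6.2 Proof of Theorem 6.1

By (1) and (13), $\hat\beta^*_\lambda-\beta_\lambda$ is centered Gaussian with variance

$$\frac1n\int_0^1\psi_\lambda^2(G_1)\,g_1^{-4}g^2=\frac1{C_1n}\int_0^1\psi_\lambda^2=\frac1{C_1n}.$$

Apply Theorem 3.1 to $F=f\circ G_1^{-1}$ with $m_j\equiv1$, $\nu=0$ and $\sigma^2=1/C_1$. The isometry of Section 5 gives the result for $f$. $\square$

## 7 Examples

These two examples concern the hypotheses of Theorem 6.1. They play no part in the proofs above.

### 7.1 The threshold constant

Take $f=0$ and $0<\kappa<\sqrt{\alpha p/C_1}$. For the usual bases, the $I_{j,k}$ cover $[0,1]$ at each large level, so $\mu(\Lambda_n)\ge C^{-1}\tau_n^{-p}$ for large $n$. Let $Z\sim\mathcal N(0,1)$. Lemma 3.2 with $u=\tau_n$ gives

$$\mathbb E\|\hat f^*\|_p^p\ge C^{-1}\,\mathbb P\big(|Z|\ge\kappa\sqrt{C_1\ln n}\big)\ge C^{-1}\frac{n^{-\kappa^2C_1/2}}{\sqrt{\ln n}}.$$

This is not $O(c(n)^{\alpha p})$, so the constant $\sqrt{\alpha p/C_1}$ cannot be lowered.

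### 7.2 The square in the Muckenhoupt condition

Take $p=2$, $\alpha=1/8$ and $\kappa\ge4$. Let $\psi$ be the Daubechies wavelet supported on $[0,3]$. It is Hölder continuous of order $1/2$, and $|\psi(1)\psi(2)|=1/2$ (Daubechies (1992)).

*The model.* On the pieces $4<2^jy\le8$, $j\ge3$, which partition $]0,1]$, put

$$w(y)=a\big(|2^jy-6|+2^{-j/4}\big)^{-3/2},$$

with $a$ chosen so that $\int w=1$. Then $w$ is bounded below and $\int w^2\le C\sum_j2^{-j/2}<\infty$. Let $G_1$ be the inverse of $y\mapsto\int_0^yw$, and let $g=\sqrt{w\circ G_1}$. This agrees with Section 5, with $C_1=1$ and $g,1/g\in\mathbb L^2([0,1])$.

The function $g\circ G_1^{-1}=\sqrt w$ belongs to $\mathcal A_2([0,1])$. For intervals inside one piece, this holds because $(|z|+\eta)^{-3/4}$ is an $\mathcal A_2$ weight uniformly in $\eta>0$. Any other interval meets each piece, if at all, in an interval reaching an end of that piece. The averages of $\sqrt w$ over such intervals are bounded, and so is $1/\sqrt w$.

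*The function.* For $j\ge j_0$ with $j_0$ large, the functions $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, $k=4,5$, belong to $\xi$ and satisfy $\|\psi_{j,k}\|^2\asymp2^{j/8}$. The combination

$$\Psi_j=\psi(1)\psi_{j,4}-\psi(2)\psi_{j,5}$$

vanishes at $y=6\cdot2^{-j}$. Hence $\Psi_j^2(y)\le C2^j|2^jy-6|$ and $\|\Psi_j\|\le C$. Put $F=\sum_{j\ge j_0}2^{-j/16}\Psi_j$ and $f=F\circ G_1\in\mathbb L^2([0,1])$.

For $u=\frac12|\psi(1)|2^{-j/16}$, we get $u^{7/4}\omega\{|\beta_\lambda|>u\}\ge C^{-1}2^{j/64}$. So $f\notin l_{(7/4,2,\infty)}(\xi^{G_1})$.

*The risk.* We have $\|F-P_{j_1(n)}F\|\le Cc(n)^{1/8}$. In the notation of Subsection 3.3.2, the triangle inequality gives $R_n\le\sum_{\lambda\in\Lambda_n}\|\psi_\lambda\|(\mathbb ED_\lambda^2)^{1/2}$. We split this sum in two.

- For large $n$, the nonzero coefficients in $\Lambda_n$ exceed $2\tau_n$ in modulus, so $D_\lambda\le2|\epsilon_\lambda|$. They contribute at most $Cn^{-1/2}2^{j_1(n)/16}\le Cn^{-7/16}$.
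- The $O(n)$ zero coefficients have $\|\psi_\lambda\|\le C\sqrt n$ and, by Cauchy–Schwarz, $(\mathbb ED_\lambda^2)^{1/2}\le Cn^{-1/2-\kappa^2/8}$. They contribute at most $C/n$.

Thus $\mathbb E\|\hat f^*-f\|_2^2\le Cc(n)^{2\alpha}$, and the equivalence fails under the hypothesis without the square.

## References

Albiac, F., Ansorena, J.L., Berasategui, M., Berná, P.M. and Lassalle, S. (2021). *Weaker forms of unconditionality of bases in greedy approximation.* arXiv:2106.00975.

Autin, F., Picard, D. and Rivoirard, V. (2006). *Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach.* Math. Methods Statist. **15**, 349–373.

Brown, L.D. and Low, M.G. (1996). *Asymptotic equivalence of nonparametric regression and white noise.* Ann. Statist. **24**, 2384–2398.

Chesneau, C. (2004). *A maxiset approach of a Gaussian white noise model.* Prépublication 920, Laboratoire de Probabilités et Modèles Aléatoires, Paris VI and VII.

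Cohen, A., Daubechies, I. and Vial, P. (1993). *Wavelets on the interval and fast wavelet transforms.* Appl. Comput. Harmon. Anal. **1**, 54–81.

Cohen, A., DeVore, R. and Hochmuth, R. (2000). *Restricted nonlinear approximation.* Constr. Approx. **16**, 85–113.

Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). *Maximal spaces with given rate of convergence for thresholding algorithms.* Appl. Comput. Harmon. Anal. **11**, 167–191.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Delyon, B. and Juditsky, A. (1996). *On minimax wavelet estimators.* Appl. Comput. Harmon. Anal. **3**, 215–228.

García-Cuerva, J. and Martell, J.M. (2001). *Wavelet characterization of weighted spaces.* J. Geom. Anal. **11**, 241–264.

Hardy, G.H. and Littlewood, J.E. (1930). *A maximal theorem with function-theoretic applications.* Acta Math. **54**, 81–116.

Hernández, E. and Vera, D. (2011). *Restricted non-linear approximation in sequence spaces and applications to wavelet bases and interpolation.* arXiv:1108.2610.

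Johnstone, I.M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). *Wavelet deconvolution in a periodic setting.* J. R. Stat. Soc. B **66**, 547–573.

Kerkyacharian, G. and Picard, D. (2000). *Thresholding algorithms, maxisets and well-concentrated bases.* Test **9**, 283–345.

Kerkyacharian, G. and Picard, D. (2004). *Regression in random design and warped wavelets.* Bernoulli **10**, 1053–1105.

Kerkyacharian, G. and Picard, D. (2006). *Nonlinear approximation and Muckenhoupt weights.* Constr. Approx. **24**, 123–156.

Lerner, A.K. (2008). *An elementary approach to several results on the Hardy–Littlewood maximal operator.* Proc. Amer. Math. Soc. **136**, 2829–2833.

Muckenhoupt, B. (1972). *Weighted norm inequalities for the Hardy maximal function.* Trans. Amer. Math. Soc. **165**, 207–226.

de Natividade, M. (2011). *Best approximation with wavelets in weighted Orlicz spaces.* Monatsh. Math. **164**, 87–114.

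Temlyakov, V.N. (1998). *The best $m$-term approximation and greedy algorithms.* Adv. Comput. Math. **8**, 249–265.
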